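\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\norm}[1]{\bigl\Vert #1\bigr\Vert}

\title{A Short Proof of the Error Bound for Federated Policy Iteration with Environment Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Approximate Policy Iteration (FAPI) trains one policy across clients whose environments have different dynamics. Xie and Song bounded its asymptotic error by reducing each of four variants to the error bound of centralized Approximate Policy Iteration (API). This paper gives a short, self-contained proof that treats the four variants together and does not assume the centralized bound. The proof follows the clients' average value function, which nearly solves the Bellman equation of the average environment. It recovers the theorem with all of its constants and gives a smaller bound that holds in every round. With federated policy evaluation, the coefficient of the heterogeneity level improves from order $(1-\gamma)^{-4}$ to order $(1-\gamma)^{-3}$, where $\gamma$ is the discount factor.
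\end{abstract}

\section{Introduction}

Federated Reinforcement Learning (FRL) lets several clients learn a common policy while their trajectories stay private. The clients seldom face the same dynamics, so an update that helps one of them may hurt another. A basic task for the theory of FRL is to bound the loss caused by this environment heterogeneity.

Such bounds are known for several algorithms. \citet{jin2022} analyzed QAvg and PAvg and introduced the imaginary environment, whose transition probability is the average of those of the clients. \citet{zhang2024} studied federated SARSA, and \citet{labbi2026} obtained global rates for federated softmax policy gradient. For policy iteration, the reference result is the main theorem of \citet{xie2025} on Federated Approximate Policy Iteration (FAPI), which is the basis of their client selection method. It covers four variants: with or without federated policy evaluation, and with full or partial participation.

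Their proof, the only one we know of, views FAPI as Approximate Policy Iteration (API) in the imaginary environment. It imports the API error bound \citep{bertsekas1996,bertsekas2022} and a comparison of value functions from \citet{jin2022}. It then proves three auxiliary lemmas and four separate bounds on the improvement error at the server's value estimate, and ends with a case distinction over states.

We follow the \emph{true average value function} of the current policy instead. This function does not depend on how the clients form their estimates, so one improvement inequality serves all variants. It is also the quantity that the theorem is about. In general it is not a value function of the imaginary environment, but its Bellman residual there is small, and policy iteration needs nothing more.

The tools are classical. Bounding the error of API by Bellman residuals is due to \citet{munos2003}; see also \citet{scherrer2015}. Our recursion adapts the argument of \citet{bertsekas1996}, in the form that compares a step of policy iteration with a step of value iteration, as in the lecture notes of \citet{szepesvari}. The comparison of two environments is the simulation lemma \citep{kearns2002}, with the usual centering of the value function; \citet{lobel2024} give a sharp version. We prove everything that we use from these works. What is new is running the recursion on the average value function.

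\textbf{Contributions.} We prove the main theorem of \citet{xie2025} at full strength (Corollary~\ref{cor:xs}) from two short lemmas and one recursion, assuming only the elementary properties of Bellman operators. The argument gives a finite-time bound with smaller constants (Theorem~\ref{thm:main}). With federated policy evaluation, it removes a factor of $1/(1-\gamma)$ from the heterogeneity term.

\section{Background}

Section~\ref{sec:frl} sets up the FRL problem, Section~\ref{sec:imag} recalls the imaginary MDP and the Bellman operators, and Section~\ref{sec:fapi} describes FAPI. The setting is that of \citet{xie2025}.

\subsection{Federated Reinforcement Learning}\label{sec:frl}

There are $N$ clients with weights $q_n\ge 0$ that sum to one. Client $n$ has a finite Markov Decision Process (MDP) $(\cS,\mu,\cA,P_n,\cR,\gamma)$, where $\gamma\in(0,1)$ and $0\le\cR(s,a)\le\Rmax$. Only the transition probability $P_n$ depends on the client. Policies are stationary and may be stochastic. Let $V_n^\pi$ be the discounted value function of policy $\pi$ for client $n$, and let
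\[
\bar V^\pi=\sum_{n=1}^N q_nV_n^\pi,\qquad
\eta(\pi)=\mathbb{E}_{s\sim\mu}\bigl[\bar V^\pi(s)\bigr],\qquad
H=\frac{\Rmax}{1-\gamma}.
\]
The value function of every policy takes values in $[0,H]$. We write $\pi^*$ for a maximizer of $\eta$ and $\Vert\cdot\Vert$ for the sup-norm. Inequalities between functions hold at every state, and scalars stand for constant functions.

\subsection{Imaginary MDP and Bellman Operators}\label{sec:imag}

The imaginary MDP \citep{jin2022} has transition probability $P_I=\sum_n q_nP_n$. Its value functions are $V_I^\pi$, and it has an optimal policy $\pi_I^*$, so that $V_I^*=V_I^{\pi_I^*}\ge V_I^\pi$ for all $\pi$. For $j\in\{1,\dots,N,I\}$, define
\[
T_j^\pi V(s)=\sum_a\pi(a|s)\Bigl(\cR(s,a)+\gamma\sum_{s'}P_j(s'|s,a)V(s')\Bigr),\qquad
T_jV(s)=\max_\pi T_j^\pi V(s).
\]
A greedy policy attains the maximum at all states at once. The Bellman equations are $V_j^\pi=T_j^\pi V_j^\pi$ and $V_I^*=T_IV_I^*$. By definition, each of these operators $F$ satisfies
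\begin{equation}\label{eq:mono}
V\le V'+c\quad\Longrightarrow\quad FV\le FV'+\gamma c\qquad\text{for every }c\in\mathbb{R}.
\end{equation}
In particular, each is a $\gamma$-contraction.

\subsection{Federated Approximate Policy Iteration}\label{sec:fapi}

Let $\cC$ be the set of selected clients, and let $q'_m=q_m/\sum_{k\in\cC}q_k$ for $m\in\cC$. Full participation is the case $\cC=\{1,\dots,N\}$. Round $t=0,1,\dots$ turns the global policy $\pi^t$ into $\pi^{t+1}$ in three phases.

\smallskip\noindent
\textbf{Policy Evaluation.} Client $n$ forms an estimate $V_n^t$ with $\Vert V_n^t-V_n^{\pi^t}\Vert\le\delta_n$. The aggregate $V^t$ of these estimates satisfies $\Vert V^t-\sum_nq_nV_n^t\Vert\le\bar\varepsilon_w$. Hence
\begin{equation}\label{eq:eval}
\norm{V^t-\bar V^{\pi^t}}\le\bar\delta,\qquad\text{where }\bar\delta=\bar\varepsilon_w+\sum_{n=1}^Nq_n\delta_n .
\end{equation}

\noindent
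\textbf{Policy Improvement.} Client $m\in\cC$ uses $U_m^t=V^t$ in FAPI \emph{with} federated policy evaluation, and $U_m^t=V_m^t$ in FAPI \emph{without} it. The client finds a policy $\pi_m^{t+1}$ such that
\begin{equation}\label{eq:impr}
\norm{T_m^{\pi_m^{t+1}}U_m^t-T_mU_m^t}\le\epsilon_m .
\end{equation}

\noindent
\textbf{Policy Aggregation.} The server forms a policy $\pi^{t+1}$ such that
\begin{equation}\label{eq:aggr}
\Bigl\Vert\pi^{t+1}(\cdot|s)-\sum_{m\in\cC}q'_m\pi_m^{t+1}(\cdot|s)\Bigr\Vert_2\le\varepsilon_\theta\qquad\text{for all }s\in\cS .
\end{equation}

The two choices of $U_m^t$ are Algorithms 1 and 2 of \citet{xie2025}. They write $\bar\varepsilon_\theta$ for $\varepsilon_\theta$ under full participation and $\tilde\varepsilon_\theta$ under partial participation. We make no assumption on the parameterization, and the estimates need not lie in $[0,H]$. We abbreviate
\[
\delta_\cC=\sum_{m\in\cC}q'_m\delta_m,\qquad
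\alpha=\varepsilon_\theta\sqrt{|\cA|}\,H+\sum_{m\in\cC}q'_m\epsilon_m .
\]

\section{Error Bound of FAPI}

We state one lemma for policy evaluation and one for policy improvement, both about $\bar V^\pi$, and then combine them. Heterogeneity is measured as in \citet{xie2025}.

\begin{definition}[Level of heterogeneity]
For $i,j\in\{1,\dots,N,I\}$, let $P_j^\pi(s'|s)=\sum_a\pi(a|s)P_j(s'|s,a)$ and $\kappa_{i,j}=\max_{\pi,s}\sum_{s'}|P_i^\pi(s'|s)-P_j^\pi(s'|s)|$. The levels of heterogeneity of the population and of the selected clients are
\[
\kappa_1=\sum_{n=1}^Nq_n\kappa_{n,I},\qquad \kappa_\cC=\sum_{m\in\cC}q'_m\kappa_{m,I}.
\]
On the scale of values, we write $\rho_n=\frac12\gamma H\kappa_{n,I}$, $\bar\rho=\frac12\gamma H\kappa_1$ and $\rho_\cC=\frac12\gamma H\kappa_\cC$.
\end{definition}

\subsection{Federated Policy Evaluation}

The first lemma shows that $\bar V^\pi$ nearly solves the Bellman equation of the imaginary MDP.

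\begin{lemma}\label{lem:eval}
For every policy $\pi$, client $n$ and function $V$ with $0\le V\le H$,
\begin{gather}
\norm{T_n^\pi V-T_I^\pi V}\le\rho_n,\label{eq:op}\\
\norm{\bar V^\pi-T_I^\pi\bar V^\pi}\le\bar\rho,\label{eq:res}\\
\norm{V_n^\pi-V_I^\pi}\le\frac{\rho_n}{1-\gamma},\qquad
\norm{\bar V^\pi-V_I^\pi}\le\frac{\bar\rho}{1-\gamma}.\label{eq:sim}
\end{gather}
\end{lemma}
The proof is in Appendix~\ref{app:eval}.

\subsection{Federated Policy Improvement}

The second lemma shows that $\pi^{t+1}$ is nearly greedy for $\bar V^{\pi^t}$. The choice of algorithm enters only through a bound $d$ on the average distance from $U_m^t$ to $\bar V^{\pi^t}$.

\begin{lemma}\label{lem:impr}
Let $d=\bar\delta$ with federated policy evaluation, and $d=\delta_\cC+\frac{\rho_\cC+\bar\rho}{1-\gamma}$ without it. In every round,
\[
T_I\bar V^{\pi^t}\le T_I^{\pi^{t+1}}\bar V^{\pi^t}+e,\qquad\text{where }e=\alpha+2\rho_\cC+2\gamma d .
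\]
\end{lemma}
The proof is in Appendix~\ref{app:impr}.

\subsection{Bounding the Distance Between Value Functions}

Let $\bar V_s^{\max}=\max\{\bar V^{\pi^*}(s),\bar V^{\pi_I^*}(s)\}$. The two lemmas give the following bound.

\begin{theorem}\label{thm:main}
Under full or partial participation, FAPI satisfies, for all $t\ge0$ and $s\in\cS$,
\[
\bigl|\bar V^{\pi^t}(s)-\bar V_s^{\max}\bigr|\le\gamma^tH+B,\qquad\text{where }B=\frac{e+2\bar\rho}{(1-\gamma)^2}.
\]
Explicitly,
\begin{align}
B&=\frac{\alpha+2\gamma\bar\delta}{(1-\gamma)^2}+\frac{\gamma\Rmax(\kappa_\cC+\kappa_1)}{(1-\gamma)^3}
&&\text{with federated policy evaluation,}\label{eq:B1}\\
B&=\frac{\alpha+2\gamma\delta_\cC}{(1-\gamma)^2}+\frac{\gamma\Rmax(\kappa_\cC+\kappa_1)}{(1-\gamma)^4}
&&\text{without it.}\label{eq:B2}
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

To state the theorem of \citet{xie2025}, we need their constants. Let
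\[
\kappa_2=\sum_{i,j=1}^Nq_iq_j\kappa_{i,j},\qquad
\kappa'_\cC=\sum_{m\in\cC}\sum_{n=1}^Nq'_mq_n\kappa_{m,n},\qquad
\dot\delta=\bar\delta+\frac{\gamma H\kappa_1}{1-\gamma}.
\]
With federated policy evaluation, their improvement errors for full and partial participation are, respectively,
\[
\epsilon'=\alpha+2\gamma H\kappa_1,\qquad
\acute\epsilon=\alpha+\gamma H\kappa_\cC+\gamma H\kappa'_\cC .
\]
Without it, they are, respectively,
\begin{align*}
\dot\epsilon&=\alpha+\gamma H\kappa_1+\frac{2\gamma^2H\kappa_2}{1-\gamma}+4\gamma\bar\delta+2\gamma\bar\varepsilon_w,\\
\hat\epsilon&=\alpha+\gamma H\kappa_\cC+\frac{(\gamma+\gamma^2)H\kappa'_\cC}{1-\gamma}+2\gamma\delta_\cC+2\gamma\bar\delta+2\gamma\bar\varepsilon_w .
\end{align*}

\begin{corollary}[Main theorem of Xie and Song]\label{cor:xs}
Let $\tilde\epsilon\in\{\epsilon',\acute\epsilon,\dot\epsilon,\hat\epsilon\}$ be the constant of the variant in use. For every $s\in\cS$,
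\begin{equation}\label{eq:xs1}
\limsup_{t\to\infty}\bigl|\bar V^{\pi^t}(s)-\bar V_s^{\max}\bigr|
\le\frac{\tilde\epsilon+2\gamma\dot\delta}{(1-\gamma)^2}+\frac{2\gamma\Rmax\kappa_1}{(1-\gamma)^2}.
\end{equation}
Under partial participation without federated policy evaluation, the right-hand side equals
\begin{equation}\label{eq:xs2}
C_1\kappa_1+C_2\kappa_\cC+C_3\kappa'_\cC+\frac{\alpha+2\gamma(\bar\varepsilon_w+2\bar\delta+\delta_\cC)}{(1-\gamma)^2},
\end{equation}
where $C_1=\frac{2\gamma(\gamma^2-\gamma+1)}{(1-\gamma)^4}\Rmax$, $C_2=\frac{\gamma}{(1-\gamma)^3}\Rmax$ and $C_3=\frac{\gamma+\gamma^2}{(1-\gamma)^4}\Rmax$.
\end{corollary}
The proof, a term-by-term comparison with $B$, is in Appendix~\ref{app:xs}. The last term of \eqref{eq:xs2} is the $\tilde{\mathcal O}$ term of the original statement, written out.

\begin{remark}
The gain in \eqref{eq:B1} comes from using \eqref{eq:res} in the recursion. A reduction to API multiplies the \emph{distance} from $\bar V^{\pi^t}$ to $V_I^{\pi^t}$ by a factor of order $(1-\gamma)^{-2}$. Our recursion applies that factor to the \emph{residual} of $\bar V^{\pi^t}$, whose bound is smaller by a factor of $1-\gamma$. In \eqref{eq:xs1}, the term $\dot\delta$ makes the heterogeneity coefficient of order $(1-\gamma)^{-4}$ for both algorithms, whereas \eqref{eq:B1} and \eqref{eq:B2} have different orders. We do not claim that these exponents are optimal.
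\end{remark}

\begin{remark}
The selected clients affect the heterogeneity term of $B$ only through $\kappa_\cC$, their average distance to the imaginary MDP. This is the distance on which \citet{xie2025} base their selection metric. If $\cC$ changes between rounds, Lemma~\ref{lem:impr} still applies to each round, and Theorem~\ref{thm:main} holds with the largest $B$ among the sets used.
\end{remark}

\begin{remark}
\citet{xie2025} also quote the inequality $\bar V^\pi\ge V_I^\pi$ from \citet[Lemma~1]{jin2022}. We do not use it, and it can fail. Take one action, states $x,y,z$, and an absorbing state $o$. The reward is $1$ at $z$ and $0$ elsewhere, and $z$ leads to $o$. Of two equally weighted clients, the first has transitions $x\to y$ and $y\to o$, and the second has $x\to o$ and $y\to z$. Then $\bar V^\pi(x)=0$, while $V_I^\pi(x)=\gamma^2/4$.
\end{remark}

\subsection{Connection to Centralized Learning}

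With one client and no aggregation error, we have $\kappa_1=\kappa_\cC=0$, and $\bar V_s^{\max}$ is the optimal value at $s$. Theorem~\ref{thm:main} then gives $B=(\epsilon_1+2\gamma\delta_1)/(1-\gamma)^2$, which is the classical API bound \citep[Proposition~2.4.3]{bertsekas2022}. Thus the result that the original proof imports is a special case of what is proved here.

\section{Conclusion}

We gave a single short proof of the error bound for all four variants of FAPI. The average value function nearly solves the Bellman equation of the imaginary MDP, and the next global policy is nearly greedy for it. These two facts imply the theorem of \citet{xie2025}, with a finite-time rate and with a better dependence on the discount factor under federated policy evaluation.

\appendix
\section*{APPENDICES}

Appendices~\ref{app:eval} and~\ref{app:impr} prove the two lemmas, Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, and Appendix~\ref{app:xs} deduces Corollary~\ref{cor:xs}. Throughout, we write $W_t=\bar V^{\pi^t}$, so that $0\le W_t\le H$.

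\section{Proof of Lemma~\ref{lem:eval}}\label{app:eval}

\begin{proof}
The rows of $P_n^\pi-P_I^\pi$ sum to zero, and $|V-H/2|\le H/2$. Therefore
\[
\bigl|T_n^\pi V(s)-T_I^\pi V(s)\bigr|
=\gamma\Bigl|\sum_{s'}\bigl(P_n^\pi(s'|s)-P_I^\pi(s'|s)\bigr)\bigl(V(s')-\tfrac H2\bigr)\Bigr|\le\rho_n,
\]
which is \eqref{eq:op}. Taking $V=V_n^\pi=T_n^\pi V_n^\pi$ gives $\Vert V_n^\pi-T_I^\pi V_n^\pi\Vert\le\rho_n$. Since $T_I^\pi$ is affine,
\[
\bar V^\pi-T_I^\pi\bar V^\pi=\sum_{n=1}^Nq_n\bigl(V_n^\pi-T_I^\pi V_n^\pi\bigr),
\]
and \eqref{eq:res} follows. Finally,
\[
\norm{V_n^\pi-V_I^\pi}\le\rho_n+\norm{T_I^\pi V_n^\pi-T_I^\pi V_I^\pi}\le\rho_n+\gamma\norm{V_n^\pi-V_I^\pi}.
\]
This gives the first part of \eqref{eq:sim}, and averaging over $n$ gives the second.
\end{proof}

\section{Proof of Lemma~\ref{lem:impr}}\label{app:impr}

\begin{proof}
Fix $t$ and let $d_m=\Vert U_m^t-W_t\Vert$. Then $\sum_{m\in\cC}q'_md_m\le d$. For $U_m^t=V^t$, this is \eqref{eq:eval}. For $U_m^t=V_m^t$, the triangle inequality through $V_m^{\pi^t}$ and $V_I^{\pi^t}$, with \eqref{eq:sim}, gives $d_m\le\delta_m+(\rho_m+\bar\rho)/(1-\gamma)$.

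By contraction and \eqref{eq:op}, every policy $\pi$ satisfies $\Vert T_m^\pi U_m^t-T_I^\pi W_t\Vert\le\gamma d_m+\rho_m$. We apply this to a policy attaining $T_IW_t$, then use \eqref{eq:impr}, and then apply it to $\pi_m^{t+1}$:
\begin{align*}
T_IW_t&\le T_mU_m^t+(\gamma d_m+\rho_m)\\
&\le T_m^{\pi_m^{t+1}}U_m^t+\epsilon_m+(\gamma d_m+\rho_m)\\
&\le T_I^{\pi_m^{t+1}}W_t+\epsilon_m+2(\gamma d_m+\rho_m).
\end{align*}
Now $T_I^\pi W_t(s)$ is the inner product of $\pi(\cdot|s)$ with a vector that does not depend on $\pi$ and has entries between $0$ and $\Rmax+\gamma H=H$. By \eqref{eq:aggr} and the Cauchy--Schwarz inequality,
\[
\sum_{m\in\cC}q'_mT_I^{\pi_m^{t+1}}W_t\le T_I^{\pi^{t+1}}W_t+\varepsilon_\theta\sqrt{|\cA|}\,H .
\]
Averaging the bound on $T_IW_t$ with the weights $q'_m$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $t$ and let $g=\max_s\,(T_IW_t-W_{t+1})(s)$. By \eqref{eq:res} for $\pi^t$,
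\[
W_t\le T_IW_t+\bar\rho\le W_{t+1}+g+\bar\rho .
\]
Using Lemma~\ref{lem:impr}, then \eqref{eq:mono}, and then \eqref{eq:res} for $\pi^{t+1}$, we get
\[
T_IW_t\le T_I^{\pi^{t+1}}W_t+e
\le T_I^{\pi^{t+1}}W_{t+1}+\gamma(g+\bar\rho)+e
\le W_{t+1}+\bar\rho+\gamma(g+\bar\rho)+e .
\]
Hence $g\le\gamma g+e+(1+\gamma)\bar\rho$. In other words, every round satisfies
\begin{equation}\label{eq:vi}
T_IW_t\le W_{t+1}+c,\qquad\text{where }c=\frac{e+(1+\gamma)\bar\rho}{1-\gamma}.
\end{equation}
If $V_I^*\le W_t+D$ for a scalar $D$, then \eqref{eq:mono} and \eqref{eq:vi} give $V_I^*=T_IV_I^*\le W_{t+1}+\gamma D+c$. Starting from $V_I^*\le W_0+H$, induction yields
\begin{equation}\label{eq:rate}
V_I^*\le W_t+\gamma^tH+\frac{c}{1-\gamma}.
\end{equation}

Let $b=\bar\rho/(1-\gamma)$. By \eqref{eq:sim}, we have $\bar V^\pi\le V_I^*+b$ for every policy $\pi$, and $\bar V^{\pi_I^*}\ge V_I^*-b$. Together with \eqref{eq:rate}, these give
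\[
-2b\le\bar V_s^{\max}-W_t(s)\le\gamma^tH+\frac{c}{1-\gamma}+b=\gamma^tH+B .
\]
Since $2b\le B$, the bound follows. Substituting $e$ and $2(\rho_\cC+\bar\rho)=\gamma H(\kappa_\cC+\kappa_1)$ into $B$ gives \eqref{eq:B1} and \eqref{eq:B2}.
\end{proof}

\section{Proof of Corollary~\ref{cor:xs}}\label{app:xs}

\begin{proof}
After substituting $\dot\delta$, the right-hand side of \eqref{eq:xs1} becomes
\[
\frac{\tilde\epsilon+2\gamma\bar\delta}{(1-\gamma)^2}+C_1\kappa_1,
\]
which is \eqref{eq:xs2} when $\tilde\epsilon=\hat\epsilon$. By Theorem~\ref{thm:main}, it suffices to show that this is at least $B$. Since $2(\gamma^2-\gamma+1)\ge1$, the term $C_1\kappa_1$ covers the $\kappa_1$ term of \eqref{eq:B1} and of \eqref{eq:B2}. The other terms are covered if
\begin{align*}
\tilde\epsilon&\ge\alpha+\gamma H\kappa_\cC&&\text{for }\tilde\epsilon\in\{\epsilon',\acute\epsilon\},\\
\tilde\epsilon&\ge\alpha+\gamma H\kappa_\cC+\frac{\gamma^2H\kappa_\cC}{1-\gamma}+2\gamma\delta_\cC&&\text{for }\tilde\epsilon\in\{\dot\epsilon,\hat\epsilon\}.
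\end{align*}
The identity $P_m-P_I=\sum_nq_n(P_m-P_n)$ gives $\kappa_\cC\le\kappa'_\cC$. Under full participation, we also have $\kappa_\cC=\kappa_1$, $\kappa'_\cC=\kappa_2$ and $\delta_\cC\le\bar\delta$. Both inequalities therefore hold term by term.
\end{proof}

\end{document}
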